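\documentclass[final,authoryear,1p,times]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}_m}
\newcommand{\G}{\widehat{\mathbb{G}}_m}
\newcommand{\F}{\widehat{\mathbb{F}}_m}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\err}{\mathcal{E}_m}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TDP}{\mathrm{TDP}}
\newcommand{\BH}{\mathrm{BH}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\begin{frontmatter}

\title{On the power cost of fast false discovery proportion convergence
under Gaussian equi-correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

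\begin{abstract}
For $m$ one-sided Gaussian tests with equi-correlation $\rho_m\to0$, the false
discovery proportion (FDP) of the Benjamini-Hochberg procedure converges at rate
$\{\min(m,1/\rho_m)\}^{1/2}$. We determine how much power an arbitrary procedure
must give up to converge faster, when the distribution of the effects is unknown.
The optimal power is a step function of the rate. Its $k$-th step is attained by
an explicit procedure with rate $\{\min(m,1/\rho_m^k)\}^{1/2}$. For $k=2$ this is
the two-sided Benjamini-Hochberg procedure, although all the effects are positive.
We also find the optimal asymptotic variance when the correlation term dominates,
and the corresponding step function for a fixed correlation.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The procedure of \citet{BH1995} (BH) controls the mean of the false discovery
proportion (FDP), which is the fraction of true nulls among the rejected
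hypotheses. This mean describes a given experiment only if the FDP is close to it.
For $m$ independent tests at level $\alpha$, with a proportion $\pi_0$ of true
nulls, the FDP approaches $\pi_0\alpha$ at rate $m^{1/2}$ \citep{Neu2008}. Under a
fixed Gaussian equi-correlation it has a random limit \citep{FDR2007}.
\citet{DR2011} connected these two situations: for one-sided tests with
equi-correlation $\rho_m\to0$, the rate is $\{\min(m,1/\rho_m)\}^{1/2}$. They also
showed that centering the statistics restores the rate $m^{1/2}$ if the parameters
of the model are known. Limit theorems for BH under other dependence structures
were obtained by \citet{DR2016} and \citet{KO2024}.

In this paper, we ask whether another procedure can avoid the slow rate when the
distribution $\nu$ of the non-null effects is unknown, and at what cost in power.
We assume that $\nu$ dominates a multiple of the Lebesgue measure on the interval
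of possible effects, which can be arbitrarily short and far from zero. We
construct procedures $\BH_1,\BH_2,\dots$, which use only $\alpha$ and the data and
have limiting powers $\Pi_1>\Pi_2>\cdots$. Unless $\rho_m$ vanishes very slowly,
the following holds:
\begin{itemize}
\item[\textbullet] the FDP of $\BH_k$ converges to $\pi_0\alpha$ at rate
$\{\min(m,1/\rho_m^k)\}^{1/2}$;
\item[\textbullet] any procedure whose FDP converges faster than $\rho_m^{-k/2}$,
locally uniformly in $\nu$, has power at most $\Pi_{k+1}$. This remains true if
the FDP is only required to be \emph{estimable} faster than $\rho_m^{-k/2}$;
\item[\textbullet] when $m\rho_m^k\to\infty$, no procedure with power $\Pi_k$ has
a smaller asymptotic quadratic error than $\BH_k$. In particular, the asymptotic
variance computed by \citet{DR2011} for $m\rho_m\to\infty$ is an efficiency bound.
\end{itemize}
For instance, if $\rho_m=m^{-d}$, the best power compatible with the rate
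$m^{1/2}$ is $\Pi_{\lceil 1/d\rceil}$. The procedure $\BH_1$ is the one-sided BH
procedure and $\BH_2$ is the two-sided one, which is therefore optimal for
$1/2\le d<1$ even though no effect is negative. The explanation is that the
translation produced by the common factor can be imitated by a small change of
$\nu$, so it cannot be removed. A procedure can only make its number of false
rejections insensitive to that translation, and each order of insensitivity puts
one more linear constraint on the rejection set.

The closest earlier work concerns the removal of the factor \citep{FHG2012} and
the estimation of the null distribution \citep{CJ2010,CDRV2021,KG2024}. In
particular, \citet{CDRV2021} give a corrected BH procedure for the equi-correlated
model. \citet{RV2022} determine when the oracle BH procedure can be mimicked if
the null is unknown, and \citet{NW2023} find the optimal trade-off between the two
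types of error in a known two-group model. To our knowledge, the trade-off between
the power and the convergence rate of the FDP has not been determined before.

Several of our tools are classical. Vanishing Hermite coefficients are known to
reduce the effect of Gaussian dependence \citep{BM1983,DT1989}; for Hermite
expansions in multiple testing, and the special role of symmetric regions, see
\citet{Efr2007}, \citet{SL2011} and, recently, \citet{Sun2026}. Our rejection
regions solve a Markov moment problem \citep{KS1966}. Moment matching is a
standard way to prove lower bounds \citep{CL2011}, and \citet{CDRV2021} used both
this technique and Chebyshev polynomials to study the location of the null.

Section~\ref{sec:model} defines the procedures and states the results. We prove
the limit theorem in Section~\ref{sec:upper}, through an expansion valid for
general correlation matrices, and the optimality in Section~\ref{sec:lower}.
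Section~\ref{sec:discuss} treats slowly vanishing and fixed correlations.

\section{Setting and main results}\label{sec:model}

Fix $\alpha,\pi_0\in(0,1)$ and $0<a<b$. Put $\pi_1=1-\pi_0$ and
$\kappa=(1-\pi_0\alpha)/(\pi_1\alpha)>1$. Let $\cM$ be the set of probability
measures on $[a,b]$, with the topology of weak convergence. Let $\cM^+$ be the
dense subset of those that dominate a positive multiple of the Lebesgue measure on
$[a,b]$. Under $\P_\nu$, $\nu\in\cM$, the observations are
\begin{equation}\label{model}
X_i=\tau_i+Y_i,\qquad Y_i=W+s_m\xi_i,\qquad 1\le i\le m,
\end{equation}
where $W=\sqrt{\rho_m}\,U$, $s_m=\sqrt{1-\rho_m}$ and $\rho_m\in(0,1)$. The
variables $U,\xi_1,\dots,\xi_m$ are i.i.d.\ $\mathcal N(0,1)$. The $\tau_i$ are
independent of them and i.i.d.\ with law
$\Lambda_\nu=\pi_0\delta_0+\pi_1\nu$. The $i$-th null hypothesis is $\tau_i=0$.

A procedure is a set $R_m\subset\{1,\dots,m\}$ that is a measurable function of
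$X$ and of an independent randomization $\omega$. Its false and true discovery
proportions are
$$
\FDP(R_m)=\frac{|\{i\in R_m:\tau_i=0\}|}{|R_m|\vee1},\qquad
\TDP(R_m)=\frac{|\{i\in R_m:\tau_i>0\}|}{|\{i:\tau_i>0\}|\vee1}.
$$
We say that an asymptotic statement holds \emph{near $\nu$} if it holds under
$\P_{\nu_m}$ for every sequence $\nu_m\to\nu$ in $\cM$.

Let $\phi$ be the standard Gaussian density, $\gamma(f)=\int f\phi$, and $H_l$ the
monic Hermite polynomials, so that $e^{hx-h^2/2}=\sum_l h^lH_l(x)/l!$ and
$\gamma(H_jH_l)=l!\,\one\{j=l\}$. The likelihood ratio of the alternative to the
null is $L_\nu(x)=\int e^{\tau x-\tau^2/2}\nu(d\tau)$. The next lemma, proved in
Section~\ref{sec:regions}, provides the rejection regions.

\begin{lemma}\label{lem:regions}
Let $k\ge1$ and let $\nu$ be a probability measure with compact support in
$(0,\infty)$.
\begin{itemize}
\item[(i)] For $t\in(0,1)$, there is a unique monic polynomial $P_{k,t}$ of degree
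$k$ such that $A_k(t)=\{x:P_{k,t}(x)>0\}$ satisfies
\begin{equation}\label{moments}
\gamma(\one_{A_k(t)})=t,\qquad \gamma(\one_{A_k(t)}H_l)=0\quad(1\le l<k).
\end{equation}
Its roots are real, simple and $C^1$ in $t$, and $\gamma(\one_{A_k(t)}H_k)>0$.
\item[(ii)] Put $A_k(0)=\emptyset$. The function
$G_{k,\nu}(t)=\pi_0t+\pi_1\gamma(\one_{A_k(t)}L_\nu)$ is strictly concave on
$[0,1)$, and $G_{k,\nu}(t)=t/\alpha$ has a unique positive solution
$t_k=t_k(\nu)$. It satisfies $t_k<\alpha$, is continuous in $\nu$, and decreases
strictly to $0$ as $k\to\infty$.
\item[(iii)] There is a polynomial $S$ of degree less than $k$ such that $L_\nu-S$
has the sign of $P_{k,t_k}$ and $0<\gamma(S)<\kappa$.
\end{itemize}
\end{lemma}

Let $\G(t)=m^{-1}\sum_i\one\{X_i\in A_k(t)\}$. We define
$$
\BH_k=\{i:X_i\in A_k(\hat t)\},\qquad
\hat t=\max\big\{t\in\{0,\alpha/m,2\alpha/m,\dots,\alpha\}:\G(t)\ge t/\alpha\big\}.
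$$
Since $A_1(t)$ is a right tail and $A_2(t)$ is a symmetric pair of tails, $\BH_1$
and $\BH_2$ are the one-sided and two-sided BH procedures. Finally, put
$$
\Pi_k(\nu)=\kappa t_k=\gamma(\one_{A_k(t_k)}L_\nu),\qquad
\sigma_k^2=\pi_0\alpha^2\frac{1-\pi_0t_k}{t_k},\qquad
c_k=\frac{\pi_0\alpha}{k!\,t_k}\gamma(\one_{A_k(t_k)}H_k)>0 .
$$

\begin{theorem}\label{th:upper}
Let $k\ge1$, $\nu\in\cM$ and $\rho_m\to0$. Near $\nu$, we have
$\TDP(\BH_k)\to\Pi_k(\nu)$ in probability and, with $U,U'$ independent
$\mathcal N(0,1)$ variables,
\begin{itemize}
\item[(i)] if $m\rho_m^k\to\theta\in[0,\infty)$, then
$\sqrt m\,(\FDP(\BH_k)-\pi_0\alpha)\leadsto\sigma_kU'+\sqrt\theta\,c_kH_k(U)$;
\item[(ii)] if $m\rho_m^k\to\infty$, then
$\rho_m^{-k/2}(\FDP(\BH_k)-\pi_0\alpha)\leadsto c_kH_k(U)$.
\end{itemize}
\end{theorem}

The case $k=1$, $\nu=\delta_\mu$ is the theorem of \citet{DR2011} for positive
correlation. Their number of nulls is deterministic, which replaces
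$1-\pi_0t_1$ by $1-t_1$ in $\sigma_1^2$.

Our main result is a converse. Put
$$
g=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}=\arccosh\frac{a+b}{b-a},
\qquad n_m=\frac{\log m}{\log\log m},
$$
and consider the condition
\begin{equation}\label{cond}
\liminf_m\ n_m^{-1}\log(1/\rho_m)>2g .
\end{equation}
It holds whenever $\rho_m=O(m^{-d})$ for some $d>0$, and we show in
Section~\ref{sec:discuss} that the constant $2g$ is sharp. We allow a procedure to
come with an estimator $\hat q_m=\hat q_m(X,\omega)\in[0,1]$ of its FDP, the basic
case being $\hat q_m=\pi_0\alpha$. Both $R_m$ and $\hat q_m$ may depend on
$\pi_0,\rho_m,a,b$ and on the measure $\nu$ near which they are evaluated.

\begin{theorem}\label{th:lower}
Assume \eqref{cond}, and let $k\ge1$ and $\nu\in\cM^+$. Let $(R_m,\hat q_m)$
satisfy $\hat q_m\le\pi_0\alpha+o_P(1)$ under $\P_\nu$, and put
$\err=\FDP(R_m)-\hat q_m$.
\begin{itemize}
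\item[(i)] If $\err=o_P(\rho_m^{(k-1)/2})$ near $\nu$, then
$\TDP(R_m)\le\Pi_k(\nu)+o_P(1)$ under $\P_\nu$.
\item[(ii)] If $\err=o_P(m^{-1/2})$ under $\P_\nu$, then $\TDP(R_m)=o_P(1)$ under
$\P_\nu$.
\item[(iii)] If $m\rho_m^k\to\infty$ and $\TDP(R_m)=\Pi_k(\nu)+o_P(1)$ under
$\P_\nu$, then
\begin{equation}\label{LAM}
\sup_{K>0}\ \sup_{\nu_m\to\nu}\ \limsup_m\
\E_{\nu_m}\big[(\rho_m^{-k}\err^2)\wedge K\big]\ \ge\ k!\,c_k^2 .
\end{equation}
\end{itemize}
\end{theorem}

By Theorem~\ref{th:upper}, the pair $(\BH_k,\pi_0\alpha)$ achieves equality in
\eqref{LAM}. For a rate $r_m\to\infty$, let $\Pi^\star(r,\nu)$ be the supremum of
the $p\ge0$ for which some procedures satisfy
$r_m(\FDP(R_m)-\pi_0\alpha)=O_P(1)$ near $\nu$ and $\TDP(R_m)\ge p+o_P(1)$ under
$\P_\nu$ (with $\sup\emptyset=0$). The two theorems determine this quantity.

\begin{corollary}\label{cor}
Assume \eqref{cond} and let $\nu\in\cM^+$. If
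$r_m=O(m^{1/2}\wedge\rho_m^{-k/2})$ and $r_m\rho_m^{(k-1)/2}\to\infty$, then
$\Pi^\star(r,\nu)=\Pi_k(\nu)$, and $\BH_k$ attains it. In particular, for
$\rho_m=m^{-d}$ and $r_m=m^\beta$ with $d,\beta>0$,
$$
\Pi^\star(r,\nu)=
\begin{cases}
\Pi_{\lceil2\beta/d\rceil}(\nu)&\text{if }\beta\le1/2,\\
0&\text{if }\beta>1/2.
\end{cases}
$$
\end{corollary}

As an example, for $\alpha=0.1$, $\pi_0=0.8$ and $\nu$ close to $\delta_3$, the
powers $\Pi_1,\dots,\Pi_4$ are approximately $0.815$, $0.720$, $0.424$ and $0.312$.

\section{Proof of Theorem~\ref{th:upper}}\label{sec:upper}

\subsection{A more general result}

We use Mehler's formula: if $(Y,Y')$ is a standard Gaussian pair with correlation
$r$ and $\gamma(f^2)<\infty$, then
$\E[f(Y)\,|\,Y']=\sum_l r^l\gamma(fH_l)H_l(Y')/l!$ in $L^2$. Consequently,
\begin{equation}\label{mehler}
|\cov(f(Y),f(Y'))|\le|r|^k\gamma(f^2)\qquad
\text{if }\gamma(fH_l)=0\text{ for }1\le l<k .
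\end{equation}
Put $\F(t)=m^{-1}\sum_i\one\{\tau_i=0,\,X_i\in A_k(t)\}$ and
$\Delta_m(t)=\F(t)-\pi_0t$.

\begin{theorem}\label{th:gen}
In \eqref{model}, let $Y$ instead be any centered Gaussian vector, independent of
$\tau$, with unit variances and correlation matrix $\Gamma=\Gamma^{(m)}$. Assume
that
$$
\eps_m^2:=m^{-2}\sum_{i,j=1}^m|\Gamma_{ij}|^k\to0 .
$$
Let $\nu_m\to\nu$ in $\cM$ and $t^\star_m=t_k(\nu_m)$. Under $\P_{\nu_m}$, we have
$\TDP(\BH_k)\to\Pi_k(\nu)$ in probability, $\E\Delta_m(t_m^\star)^2\le\eps_m^2$,
and
$$
\FDP(\BH_k)-\pi_0\alpha=\frac{\alpha}{t_k(\nu)}\Delta_m(t^\star_m)+o_P(\eps_m).
$$
\end{theorem}

Thus $\BH_k$ keeps the rate $\{\min(m,1/\rho_m^k)\}^{1/2}$ for every $\Gamma$
whose off-diagonal entries are bounded by $\rho_m$ in absolute value. By
Corollary~\ref{cor}, equi-correlation is least favorable in this class. Also,
$\BH_k$ has rate $m^{1/2}$ under long-range dependence
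$|\Gamma_{ij}|\le C|i-j|^{-D}$, as soon as $k>1/D$.

We first deduce Theorem~\ref{th:upper}. In model \eqref{model},
$\eps_m^2\le m^{-1}+\rho_m^k$. Write $A=A_k(t^\star_m)$ and
$p_m(U)=\P(Y_1\in A\,|\,U)$. By Mehler's formula and \eqref{moments},
$$
p_m(U)-t^\star_m=\rho_m^{k/2}\gamma(\one_AH_k)H_k(U)/k!+O_P(\rho_m^{(k+1)/2}).
$$
Given $U$, the variable $m\F(t_m^\star)$ is binomial with parameters $m$ and
$\pi_0p_m(U)$, and $p_m(U)\to t_k$ in probability. Hence
$\sqrt m(\F(t_m^\star)-\pi_0p_m(U))$ converges, jointly with $U$, to an
independent $\mathcal N(0,\pi_0t_k(1-\pi_0t_k))$ variable. Adding the two
contributions to $\Delta_m(t_m^\star)$ gives (i) and (ii).

\subsection{Proof of Theorem~\ref{th:gen}}

Write $\eps=\eps_m$, $t^\star=t^\star_m$, $w=\eps^{1/(2k)}$ and
$J=[t^\star-w,t^\star+w]$. Note that $1/m\le\eps^2=o(w)$. For large $m$, the
interval $J$ lies in a fixed compact subset of $(0,\alpha)$, on which the
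endpoints of $A_k(t)$ are Lipschitz in $t$. We do not assume that the regions
$A_k(t)$ are nested.

\emph{Step 1: localization.} By \eqref{mehler} with exponent $1$ and Jensen's
inequality, the empirical distribution function of the $X_i$ has variance at most
$m^{-2}\sum_{i,j}|\Gamma_{ij}|\le\eps^{2/k}$ at each point. Using monotonicity
between the quantiles of $X_1$ of orders $j/N$, its expected uniform deviation is
at most $1/N+\sqrt N\eps^{1/k}$. Take $N=\lceil\eps^{-2/(3k)}\rceil$. As $A_k(t)$
has $k$ endpoints, we get $\sup_t|\G(t)-G_{k,\nu_m}(t)|=o_P(w)$.

Put $t_0=t_k(\nu)/2$. The concave function $G_{k,\nu_m}(t)-t/\alpha$ vanishes at
$t^\star$, and its value at $t_0$ has a positive limit. So, for some $c>0$ and
large $m$, it is at least $c(t^\star-t)$ on $[t_0,t^\star]$ and at most
$-c(t-t^\star)$ on $[t^\star,1)$. Therefore $|\hat t-t^\star|\le w/2$ with
probability tending to one.

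\emph{Step 2: small increments.} Partition $\R$ into intervals $I$ of length
$\eps^2$, and let $N_I$ be the proportion of the $X_i$ that fall in $I$. We have
$\P(X_i\in I,X_j\in I)\le\eps^4$ if $|\Gamma_{ij}|\le1/2$, because the joint
density is then bounded by $1$. The remaining pairs $(i,j)$ form a proportion at
most $2^k\eps^2$ of all pairs, and for them this probability is at most $\eps^2$.
Hence $\E N_I^2\le(1+2^k)\eps^4$.

As $t$ ranges over $J$, the endpoints of $A_k(t)$ visit $O(w/\eps^2)$ intervals.
The maximum of $N_I$ over these is thus $O_P(\sqrt w\,\eps)$. If $t,t'\in J$ and
$|t-t'|\le\eps^2$, a bounded number of them cover the symmetric difference of
$A_k(t)$ and $A_k(t')$. This gives
\begin{equation}\label{osc}
\sup_{t,t'\in J,\ |t-t'|\le\eps^2}\big(|\G(t)-\G(t')|+|\F(t)-\F(t')|\big)=o_P(\eps).
\end{equation}

\emph{Step 3: chaining.} Let $f$ be either $\one_{A_k(t)}$ or
$\one_{A_k(t)}-\one_{A_k(t')}$. By \eqref{moments} and \eqref{mehler}, the
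covariance of $\one\{\tau_i=0\}f(Y_i)$ and $\one\{\tau_j=0\}f(Y_j)$ is at most
$|\Gamma_{ij}|^k\gamma(f^2)$, for all $i,j$. Hence $\E\Delta_m(t)^2\le\eps^2$ and
$$
\E(\Delta_m(t)-\Delta_m(t'))^2\le C\eps^2|t-t'|,\qquad t,t'\in J .
$$
Consider the dyadic partitions of $J$, down to the first one with mesh at most
$\eps^2$. There are $O(\log(1/\eps))$ of them. Bounding a maximum of squares by
their sum, the largest increment of $\Delta_m$ over the cells of any one partition
has $L^2$ norm $O(\eps\sqrt w)$. Summing over the partitions and using
\eqref{osc}, we obtain
\begin{equation}\label{chain}
\sup_{t\in J}|\Delta_m(t)-\Delta_m(t^\star)|
=O_P\big(\eps\sqrt w\log(1/\eps)\big)+o_P(\eps)=o_P(\eps).
\end{equation}

\emph{Step 4: conclusion.} When $0<\hat t<\alpha$, the definition of $\hat t$ gives
\begin{equation}\label{cross}
\begin{gathered}
0\le\G(\hat t)-\hat t/\alpha\le1/m+|\G(\hat t+\alpha/m)-\G(\hat t)|,\\
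\FDP(\BH_k)-\pi_0\alpha=\big(\F(\hat t)-\pi_0\alpha\,\G(\hat t)\big)/\G(\hat t).
\end{gathered}
\end{equation}
So $\G(\hat t)=\hat t/\alpha+o_P(\eps)$ by \eqref{osc}, and
$\F(\hat t)=\pi_0\hat t+\Delta_m(t^\star)+o_P(\eps)$ by \eqref{chain}. Since
$\hat t\to t_k(\nu)$ in probability, the expansion follows. Finally,
$\G(\hat t)-\F(\hat t)\to(1/\alpha-\pi_0)t_k=\pi_1\Pi_k(\nu)$, which gives the
limit of the TDP. \qed

\subsection{Construction of the rejection regions}\label{sec:regions}

We now prove Lemma~\ref{lem:regions}. Minimize the quantile regression criterion
$\gamma((1-t)P_++tP_-)$ of \citet{KB1978} over the monic polynomials $P$ of degree
$k$. It is continuous and at least $\min(t,1-t)\gamma(|P|)$, so a minimizer $P$
exists. As $P\ne0$ a.e., we may differentiate and obtain
$$
\gamma\big((\one\{P>0\}-t)S\big)=0\qquad\text{whenever }\deg S<k,
$$
which is \eqref{moments}. If $P$ had fewer than $k$ sign changes, some $S$ of
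degree less than $k$ would have the sign of $P$ a.e., and the integral would be
positive. So any monic $P$ of degree $k$ satisfying \eqref{moments} has $k$ simple
real roots. If $P$ and $\widetilde P$ are two such polynomials, then
$\gamma((\one\{P>0\}-\one\{\widetilde P>0\})(P-\widetilde P))=0$. The integrand is
nonnegative, and positive where the indicators differ. Hence the two polynomials
have the same roots and are equal.

The map from the roots $x_1<\dots<x_k$ to
$(\gamma(\one\{P>0\}x^l))_{0\le l<k}$ has Jacobian matrix
$(\pm\phi(x_j)x_j^l)_{l,j}$, with signs depending only on $j$. This is a
Vandermonde matrix with rescaled columns. The inverse function theorem and
uniqueness show that the roots are $C^1$ in $t$.

Next, let $f$ be smooth with $\gamma(|f|)<\infty$ and $f^{(k)}>0$. Let $S_t$ be
the polynomial of degree less than $k$ that interpolates $f$ at the roots of
$P_{k,t}$. By Lagrange's remainder formula, $f-S_t$ has the sign of $P_{k,t}$.
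Thus $\one_{A_k(t)}$ is the a.e.\ unique maximizer of $\gamma(\varphi(f-S_t))$
over $\varphi:\R\to[0,1]$. If moreover $\gamma(\varphi H_l)=0$ for $1\le l<k$,
then $\gamma(\varphi S_t)=\gamma(\varphi)\gamma(S_t)$, and we obtain the
Neyman-Pearson type inequality
\begin{equation}\label{NP}
\gamma(\varphi f)\le\gamma(\one_{A_k(t)}f)+(\gamma(\varphi)-t)\gamma(S_t),
\end{equation}
which is strict unless $\varphi=\one_{A_k(t)}$ a.e. The choice $f=H_k$,
$\varphi\equiv t$ completes the proof of (i).

Now take $f=L_\nu$, whose derivatives are all positive, and put
$B_k(t)=\gamma(\one_{A_k(t)}L_\nu)$. In \eqref{NP}, the choice
$\varphi=\one_{A_k(t')}$ shows that $B_k$ is strictly concave. The choice
$\varphi=\one_{A_{k+1}(t)}$ gives $B_{k+1}(t)<B_k(t)$. The choices
$\varphi\equiv1$ and $\varphi\equiv0$ give
\begin{equation}\label{slope}
0<\gamma(S_t)<B_k(t)/t .
\end{equation}

Let us check that $B_k(t)/t\to\infty$ as $t\to0$. Choose bounded functions $e_j$
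with $\gamma(e_jx^l)=\one\{j=l\}$ for $0\le j,l<k$. For $y>0$, put
$\chi=\one_{[y,y+1]}/\gamma(\one_{[y,y+1]})$ and
$$
\psi=1+\eta\Big(\chi-\sum_{j<k}\gamma(\chi x^j)e_j\Big),\qquad
\eta=(y+1)^{1-k}\Big/\sum_{j<k}\|e_j\|_\infty .
$$
Then $\psi$ is bounded, $\psi\ge\eta\chi$, and $\gamma(\psi x^l)=\gamma(x^l)$ for
$l<k$. For small $t$, we may take $\varphi=t\psi$ in \eqref{NP}, which gives
$B_k(t)/t\ge\eta L_\nu(y)$. This bound tends to infinity with $y$, since $L_\nu$
grows exponentially.

The equation $G_{k,\nu}(t)=t/\alpha$ reads $B_k(t)/t=\kappa$. Its left side is
continuous, strictly decreasing and unbounded near $0$, and
$G_{k,\nu}(\alpha)<1$. So it has a unique solution $t_k$, with
$t_{k+1}<t_k<\alpha$, and (iii) follows from \eqref{slope}. If $\nu'\to\nu$ weakly,
then $\sup_t|G_{k,\nu'}(t)-G_{k,\nu}(t)|\le\gamma(|L_{\nu'}-L_\nu|)\to0$ by
Scheff\'e's lemma, so $t_k$ is continuous in $\nu$. Finally, let $\mu_l$ be the
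moments of $\nu$. By \eqref{moments} and the Cauchy-Schwarz inequality,
$$
(\kappa-1)t_k=\gamma\Big(\one_{A_k(t_k)}\sum_{l\ge k}\mu_lH_l/l!\Big)
\le\Big(\sum_{l\ge k}\mu_l^2/l!\Big)^{1/2},
$$
which tends to $0$ as $k\to\infty$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

\subsection{A more general result}

For $s>0$, let $\nu^s$ be the image of $\nu$ under $\tau\mapsto\tau/s$. Parts (i)
and (ii) of Theorem~\ref{th:lower} are the case $u_m=\sqrt{\rho_m}$, $s=1$ of the
following statement. Part (iii) is proved in Section~\ref{sec:constant}.

\begin{theorem}\label{th:lowergen}
Assume that $s_m\to s\in(0,1]$. Let $u_m>0$ satisfy $u_m=O(\sqrt{\rho_m})$ and
$\liminf_m n_m^{-1}\log(1/u_m)>g$. Let $k$, $\nu$, $(R_m,\hat q_m)$ and $\err$ be
as in Theorem~\ref{th:lower}.
\begin{itemize}
\item[(i)] If $\err=o_P(u_m^{k-1})$ near $\nu$, then
$\TDP(R_m)\le\Pi_k(\nu^s)+o_P(1)$ under $\P_\nu$.
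\item[(ii)] If $\err=o_P(m^{-1/2})$ under $\P_\nu$, then $\TDP(R_m)=o_P(1)$ under
$\P_\nu$.
\end{itemize}
\end{theorem}

Put $L_m=L_{\nu^{s_m}}$ and $L=L_{\nu^s}$, so that $\gamma(|L_m-L|)\to0$. Under
$\P_\nu$, the density of $\tau_1/s_m+\xi_1$ is $f_m=(\pi_0+\pi_1L_m)\phi$. The
next lemma, proved in Section~\ref{sec:hide}, says that a small translation can be
compensated by a change of $\nu$.

\begin{lemma}\label{lem:hide}
With $s_m,u_m,\nu$ as in Theorem~\ref{th:lowergen}, let $h_m=O(u_m)$. There are
$\nu_m\in\cM$, converging to $\nu$ in total variation and equal to $\nu$ when
$h_m=0$, such that the density $\tilde f_m$ of $h_m+\tau_1/s_m+\xi_1$ under
$\P_{\nu_m}$ satisfies $\int(\tilde f_m-f_m)^2/f_m=o(1/m)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:lowergen}}\label{sec:prooflower}

\emph{Step 1: a common representation.} Given $h_m=O(u_m)$, take $\nu_m$ from
Lemma~\ref{lem:hide}. Under $\P_{\nu_m}$, write
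$$
X_i=V+s_mZ_i,\qquad V=W-s_mh_m,\qquad Z_i=h_m+\tau_i/s_m+\xi_i .
$$
The law $\Q_{h_m}$ of $(V,Z,\omega)$ is the product of
$\mathcal N(-s_mh_m,\rho_m)$, $\tilde f_m^{\otimes m}$ and the law of $\omega$. By
the lemma, the total variation distance between $\tilde f_m^{\otimes m}$ and
$f_m^{\otimes m}$ tends to zero. Since $h_m=O(\sqrt{\rho_m})$, the sequences
$\Q_{h_m}$ and $\Q_0$ are mutually contiguous.

The pair $(R_m,\hat q_m)$ is a function of $(V,Z,\omega)$ that does not depend on
$h_m$. Putting $\ell_m=\pi_0\phi/f_m$, the same is true of the random function
$$
D_m(h)=\frac1m\sum_{i\in R_m}\Big(\ell_m(Z_i)e^{hZ_i-h^2/2}-\hat q_m\Big).
$$
We claim that
\begin{equation}\label{repr}
\frac{|R_m|}{m}\,\err=D_m(h_m)+O_P(m^{-1/2})\qquad\text{under }\P_{\nu_m}.
\end{equation}
Indeed, given $(V,Z,\omega)$, the variables $\one\{\tau_i=0\}$ are independent
Bernoulli variables with parameters $\pi_0\phi(Z_i-h_m)/\tilde f_m(Z_i)$. Their sum
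over $R_m$ therefore differs from its conditional mean by $O_P(\sqrt m)$.
Replacing $\tilde f_m$ by $f_m$ changes each parameter by a quantity with expected
absolute value
$$
\int\pi_0\phi(\cdot-h_m)\frac{|\tilde f_m-f_m|}{f_m}
\le e^{h_m^2/2}\Big(\int\frac{(\tilde f_m-f_m)^2}{f_m}\Big)^{1/2}=o(m^{-1/2}),
$$
where we used $f_m\ge\pi_0\phi$. This proves \eqref{repr}.

\emph{Step 2: proof of (ii).} Take $h_m=0$ and fix $\eta>0$. Choose $M$ such that
$\P_\nu(|Z_1|>M)\le\eta/4$ for all $m$. With probability tending to one, at most
$\eta m/2$ of the $Z_i$ lie outside $[-M,M]$. On this interval,
$\ell_m(1-\ell_m)$ is bounded below uniformly in $m$. So, if also
$|R_m|\ge\eta m$, the number of false rejections is conditionally a sum of
independent Bernoulli variables with total variance at least $c_\eta m$, where
$c_\eta>0$. By the Berry-Esseen theorem, its conditional probability of being
within $\eps\sqrt m$ of $\hat q_m|R_m|$ is at most $C_\eta(\eps+m^{-1/2})$. By
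assumption, the latter event has probability tending to one for every $\eps>0$.
Hence $\P_\nu(|R_m|\ge\eta m)\to0$, which proves (ii).

\emph{Step 3: the constraints.} We turn to (i). Along a subsequence on which
$\sqrt m\,u_m^{k-1}$ is bounded, the conclusion follows from (ii). We may thus
assume that $\sqrt m\,u_m^{k-1}\to\infty$. Apply \eqref{repr} with $h_m=ju_m$, for
$j=0,\dots,k-1$. It gives $D_m(ju_m)=o_P(u_m^{k-1})$ under $\Q_{ju_m}$, and hence
under $\Q_0$ by contiguity.

From now on we work under $\P_\nu$, so that $(V,Z,\omega)$ has law $\Q_0$. For
each $l\ge1$,
\begin{equation}\label{deriv}
\sup_{|h|\le1}|D_m^{(l)}(h)|\le\frac{C_l}m\sum_{i=1}^m(1+|Z_i|)^le^{|Z_i|}=O_P(1).
\end{equation}
Taylor's formula then yields
$\sum_{l<k}j^lu_m^lD_m^{(l)}(0)/l!=o_P(u_m^{k-1})$ for $j=0,\dots,k-1$. Inverting
this Vandermonde system, we get
\begin{equation}\label{flat}
D_m^{(l)}(0)=o_P(1),\qquad 0\le l<k .
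\end{equation}
For a function $\psi$, put
$$
\M(\psi)=\frac1m\sum_{i\in R_m}\frac{\psi\phi}{f_m}(Z_i),
$$
and note that $\E|\M(\psi)|\le\gamma(|\psi|)$. In this notation,
\begin{gather*}
D_m(0)=\pi_0\M(1)-\hat q_m|R_m|/m,\qquad D_m^{(l)}(0)=\pi_0\M(H_l)\quad(l\ge1),\\
|R_m|/m=\pi_0\M(1)+\pi_1\M(L)+o_P(1),\qquad \TDP(R_m)=\M(L)+o_P(1).
\end{gather*}
The last relation holds because the conditional mean of the number of true
discoveries is $m\pi_1\M(L_m)$. So \eqref{flat} and
$\hat q_m\le\pi_0\alpha+o_P(1)$ give
\begin{equation}\label{constraints}
\M(H_l)=o_P(1)\quad(1\le l<k),\qquad \kappa\,\M(1)\le\M(L)+o_P(1).
\end{equation}

\emph{Step 4: duality.} Let $t=t_k(\nu^s)$ and $A=A_k(t)$. Let $S$ be given by
Lemma~\ref{lem:regions}(iii) for $\nu^s$, and put
$\lambda=\gamma(S)\in(0,\kappa)$. Define
$$
\mathbb D_m(\psi)=\frac1m\sum_{i=1}^m\big|\one\{i\in R_m\}-\one_A(Z_i)\big|\,
\frac{|\psi|\phi}{f_m}(Z_i).
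$$
If $\gamma(\psi^2)<\infty$, the average $m^{-1}\sum_i(\one_A\psi\phi/f_m)(Z_i)$
has mean $\gamma(\one_A\psi)$ and variance at most $\gamma(\psi^2)/(\pi_0m)$. Now
$L-S$ is positive on $A$ and nonpositive elsewhere, and
$\gamma(\one_A(L-S))=(\kappa-\lambda)t$. Therefore
$$
\M(L-S)+\mathbb D_m(L-S)=(\kappa-\lambda)t+o_P(1).
$$
By \eqref{constraints},
$\M(S)=\lambda\M(1)+o_P(1)\le(\lambda/\kappa)\M(L)+o_P(1)$. We conclude that
\begin{equation}\label{dual}
(1-\lambda/\kappa)\,\TDP(R_m)+\mathbb D_m(L-S)
\le(1-\lambda/\kappa)\,\Pi_k(\nu^s)+o_P(1).
\end{equation}
Since $\mathbb D_m\ge0$, this proves (i). \qed

\subsection{The optimal constant}\label{sec:constant}

We prove Theorem~\ref{th:lower}(iii) by the averaging argument of local asymptotic
minimax theory \citep[see][]{Vaart1998}. Let $\mathcal R$ be the left side of
\eqref{LAM}, which we may assume finite. Then $\err=O_P(\rho_m^{k/2})$ near $\nu$,
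so Steps 3 and 4 above apply with $u_m=\sqrt{\rho_m}$ and $s=1$. By \eqref{dual}
and the assumption on the power, $\mathbb D_m(L-S)=o_P(1)$.

Let $\gamma(\psi^2)<\infty$ and $\psi_M=\psi\one\{|\psi|>M|L-S|\}$. We have
$\mathbb D_m(\psi)\le M\,\mathbb D_m(L-S)+\mathbb D_m(\psi_M)$. Moreover,
$\E\mathbb D_m(\psi_M)\le\gamma(|\psi_M|)$, which tends to $0$ as $M\to\infty$
because $L\ne S$ a.e. Hence $\mathbb D_m(\psi)=o_P(1)$, and
$\M(\psi)\to\gamma(\one_A\psi)$ in probability. In particular, under $\Q_0$,
\begin{equation}\label{lead}
|R_m|/m=t_k/\alpha+o_P(1),\qquad D_m^{(k)}(0)=\pi_0\gamma(\one_AH_k)+o_P(1).
\end{equation}

Consider the following polynomial in $v$, whose coefficients are functions of
$(V,Z,\omega)$:
$$
T_m(v)=c_kv^k+\rho_m^{-k/2}\frac{m}{|R_m|\vee1}
\sum_{l<k}\frac{D_m^{(l)}(0)}{l!}\Big(\frac{v\sqrt{\rho_m}}{s_m}\Big)^l .
$$
Fix $v\in\R$, and take $h_m=v\sqrt{\rho_m}/s_m$ with the corresponding $\nu_m$. By
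contiguity, \eqref{deriv} and \eqref{lead} also hold under $\Q_{h_m}$. Together
with \eqref{repr}, Taylor's formula and $m\rho_m^k\to\infty$, they give
$\rho_m^{-k/2}\err=T_m(v)+o_P(1)$ under $\P_{\nu_m}$.

Under $\Q_{h_m}$, the variable $V/\sqrt{\rho_m}$ is $\mathcal N(-v,1)$ and
independent of $(Z,\omega)$. The law of $(Z,\omega)$ is within $o(1)$ of its law
under $\Q_0$ in total variation. Hence, for all $v$ and $K$,
$$
\limsup_m\int\E_{\Q_0}\big[T_m(v)^2\wedge K\,\big|\,V=y\sqrt{\rho_m}\,\big]
\,\phi(y+v)\,dy\le\mathcal R .
$$
The integral is bounded by $K$, so by Fatou's lemma the inequality persists after
averaging over $v\in[-M,M]$, for $M>K$. In the double integral, put $x=y+v$ and
keep only the region $|y|\le M-K$, $|x|\le K$. For fixed $(y,Z,\omega)$, the
function $x\mapsto T_m(x-y)/c_k$ is a monic polynomial of degree $k$. Letting
$M\to\infty$, we find
$$
\mathcal R\ge\inf_P\int_{-K}^K\big((c_k^2P(x)^2)\wedge K\big)\phi(x)\,dx,
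$$
where $P$ ranges over the monic polynomials of degree $k$.

Let $K\to\infty$, and let $P_K$ attain the infimum up to $1/K$. Along a
subsequence, either $P_K$ converges to a monic polynomial, or its coefficients are
unbounded and $|P_K|\to\infty$ outside a finite set. In both cases, Fatou's lemma
gives $\mathcal R\ge c_k^2\inf_P\gamma(P^2)$. By orthogonality, the last infimum
is $\gamma(H_k^2)=k!$. \qed

\subsection{Compensating a translation by a change of the effects}\label{sec:hide}

It remains to prove Lemma~\ref{lem:hide}. Let $\|\cdot\|$ be the supremum norm on
$[a,b]$. For a polynomial $p$ of degree at most $n$, the inequalities of Markov
and Chebyshev \citep[see][]{Riv1990} state that
$$
\|p'\|\le\frac{2n^2}{b-a}\|p\|,\qquad
|p(x)|\le\|p\|\exp\Big(n\arccosh\frac{|2x-a-b|}{b-a}\Big)
\quad(x\in\R\setminus[a,b]).
$$
Let $p_j$ be the Legendre polynomials, orthonormal in $L^2([a,b],d\tau)$. They
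satisfy $\|p_j\|^2=(2j+1)/(b-a)$. Choose $\eta>0$ with
$(1+\eta)g<\liminf_m n_m^{-1}\log(1/u_m)$. Put $n=\lceil(1+\eta)n_m\rceil$,
$z=s_mh_m$ and
$$
\psi_m=\frac1{\pi_1}\sum_{j=1}^n
\Big(\int\big(p_j(\tau-z)-p_j(\tau)\big)\Lambda_\nu(d\tau)\Big)p_j .
$$
On $[-|z|,b+|z|]$, the two inequalities give $|p_j'|\le Cn^3e^{n(g+o(1))}$ for
$j\le n$. Hence $\|\psi_m\|\le|z|e^{n(g+o(1))}\to0$. Since $\int_a^b\psi_m=0$ and
$\nu\in\cM^+$, the measure $\nu_m=\nu+\psi_m\one_{[a,b]}\,d\tau$ belongs to $\cM$
for large $m$, and it tends to $\nu$ in total variation.

By construction, $\int p\,d\Lambda_{\nu_m}=\int p(\cdot-z)\,d\Lambda_\nu$ whenever
$\deg p\le n$. So the moments $\tilde\mu_j$ of $h_m+\tau_1/s_m$ under
$\P_{\nu_m}$ and the moments $\mu_j$ of $\tau_1/s_m$ under $\P_\nu$ agree for
$j\le n$. Both variables are bounded by a constant $M$. Expanding
$(\tilde f_m-f_m)/\phi$ in Hermite polynomials and using $f_m\ge\pi_0\phi$, we get
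$$
\int\frac{(\tilde f_m-f_m)^2}{f_m}
\le\frac1{\pi_0}\sum_{j>n}\frac{(\tilde\mu_j-\mu_j)^2}{j!}
\le\frac{4e^{M^2}M^{2n+2}}{\pi_0(n+1)!}=m^{-1-\eta+o(1)},
$$
because $n\log n\sim(1+\eta)\log m$. \qed

\section{Discussion: slowly vanishing and fixed correlations}\label{sec:discuss}

When $\rho_m$ is too large for \eqref{cond}, part of the factor can be estimated
and removed. The optimal power is still a step function, but the position of the
steps no longer depends on $\rho_m$.

\begin{theorem}\label{th:fixed}
Assume that $\rho_m\to\rho\in[0,1)$ and
$\limsup_m n_m^{-1}\log(1/\rho_m)\le2g$. Let $s=\sqrt{1-\rho}$, $\nu\in\cM^+$ and
$k\ge1$.
\begin{itemize}
\item[(i)] If $r_m=e^{\beta n_m}$ with $(k-1)g<\beta<kg$, then
$\Pi^\star(r,\nu)=\Pi_k(\nu^s)$. This power is attained by a procedure that uses
$\rho_m$, $a$ and $b$, but neither $\pi_0$ nor $\nu$.
\item[(ii)] If $r_m=m^\beta$ with $\beta>0$, then $\Pi^\star(r,\nu)=0$.
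\end{itemize}
\end{theorem}

\begin{proof}
For (i), apply Theorem~\ref{th:lowergen} with $u_m=e^{-g'n_m}$, where $g'>g$ and
$(k-1)g'<\beta$. This gives $\Pi^\star(r,\nu)\le\Pi_k(\nu^s)$. For $r_m=m^\beta$,
the same bound holds for every $k$, which proves (ii).

For attainment in (i), we first estimate $W$. Put
$\widetilde W=\min_iX_i+s_m\sqrt{2\log m}$; a similar preliminary estimator appears
in \citet{CDRV2021}. Since $(\min_iX_i-W)/s_m$ lies between $\min_i\xi_i$ and
$\min_{i:\tau_i=0}\xi_i$, we have $\widetilde W-W=o_P(1)$ under any $\P_{\nu_m}$.

Let $\eta>0$ be small and $n=\lfloor(1-\eta)n_m\rfloor$. Define two linear forms
on polynomials by
$$
\mu(x^j)=\int(W+\tau)^j\Lambda_{\nu_m}(d\tau),\qquad
\hat\mu(x^j)=\frac1m\sum_{i=1}^ms_m^jH_j(X_i/s_m).
$$
The identity $H_j(y+\xi)=\sum_l\binom jl y^{j-l}H_l(\xi)$ gives
$\E H_j(y+\xi_1)=y^j$ and $\E H_j(y+\xi_1)^2\le j!(1+y^2)^j$. Conditioning on the
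tight variable $W$ and using $(n+1)!=m^{1-\eta+o(1)}$, we obtain
$$
\max_{j\le n+1}|\hat\mu(x^j)-\mu(x^j)|=O_P(m^{-\eta/3}).
$$
Let $T$ be the Chebyshev polynomial of degree $n$ of the interval
$[\widetilde W+a-\eta,\widetilde W+b+\eta]$, normalized to have supremum norm $1$
there. Its coefficients have absolute sum $e^{O_P(n)}$. So $\hat\mu$ and $\mu$
differ by $o_P(1)$ at $T$ and at $xT$. If $|\widetilde W-W|\le\eta$, then
$|T|\le1$ on $W+[a,b]$, and therefore
$$
|\mu((x-W)T)|\le b,\qquad
|\mu(T)|\ge\frac{\pi_0}2e^{ng_\eta}-1,\qquad
g_\eta=\arccosh\frac{a+b-2\eta}{b-a+2\eta}.
$$
Hence $\widehat W=\hat\mu(xT)/\hat\mu(T)$ (set to $0$ if the denominator vanishes)
satisfies $\widehat W-W=O_P(e^{-ng_\eta})$. Choose $\eta$ so small that
$k(1-\eta)g_\eta>\beta$. Then $h=(W-\widehat W)/s_m$ satisfies $|h|^k=O_P(1/r_m)$.

Now apply $\BH_k$ to the statistics $(X_i-\widehat W)/s_m=h+Z_i$, where the
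$Z_i=\tau_i/s_m+\xi_i$ are i.i.d., with density $f$, say. The
Dvoretzky-Kiefer-Wolfowitz inequality controls all sets with $k$ endpoints
simultaneously. So, uniformly in $t$,
$$
\F(t)=\pi_0\int_{A_k(t)}\phi(x-h)\,dx+O_P(m^{-1/2}),\qquad
\G(t)=\int_{A_k(t)}f(x-h)\,dx+O_P(m^{-1/2}).
$$
By \eqref{moments} and Taylor's formula, the first integral differs from $t$ by at
most $|h|^k\int|\phi^{(k)}|$. If $\nu_m\to\nu$, the second integral converges
uniformly to $G_{k,\nu^s}(t)$ in probability, so $\hat t\to t_k(\nu^s)$. It is
also Lipschitz in $t$ near $t_k(\nu^s)$, uniformly in $m$ and $h$, because
$f\le1$. Thus \eqref{cross} gives $\G(\hat t)=\hat t/\alpha+O_P(m^{-1/2})$, and
the FDP is $\pi_0\alpha+O_P(|h|^k+m^{-1/2})=\pi_0\alpha+O_P(1/r_m)$. As before,
the TDP tends to $\Pi_k(\nu^s)$.
\end{proof}

The case $k=1$ shows that the constant in \eqref{cond} is sharp. Indeed, if
$\rho_m\to0$ and $\limsup_m n_m^{-1}\log(1/\rho_m)<2g$, the power $\Pi_1(\nu)$ is
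compatible with an error $o_P(\sqrt{\rho_m})$, so the conclusion of
Theorem~\ref{th:lower}(i) fails for $k=2$.

For a fixed correlation, \citet{DR2011} left open the estimation of the parameters
in their centered procedure. Part (ii) shows that, at any $\nu\in\cM^+$, no such
construction keeps both a positive power and a locally uniform polynomial rate,
even if $\pi_0$ and $\rho$ are known. Our lower bounds use the spread of the
effects, and they do not cover the parametric model in which all the effects are
known to be equal.

Finally, our results concern the distance, in both directions, between the FDP and
its announced value. If one only wants the FDP to stay below $\pi_0\alpha$ with
high probability as $\rho_m\to0$, lowering the level of BH slightly costs
arbitrarily little power. By contrast, knowing the FDP more precisely forces one
to reject hypotheses against which there is little evidence. Indeed, the relation
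$\mathbb D_m(\pi_0+\pi_1L)=o_P(1)$ of Section~\ref{sec:constant} shows that an
optimal procedure must use the region $A_k(t_k)$, up to $o_P(m)$ decisions.

\end{document}
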